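# Randomization Is Necessary for the Subexponential Maximization of Functions That Are Local-Global on Faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *hyperstructure* is a product of $d$ finite sets with $n$ elements altogether, and a *face* is a subset obtained by fixing some coordinates. We count the evaluations needed to maximize a function, possibly with ties, whose local maxima are global on every face. This class contains the recursively local-global functions of Björklund and Sandberg and coincides with them on hypercubes. A variant of Kalai's randomized algorithm needs $2^{O(\sqrt{d\log n}+\log n)}$ evaluations in expectation.

We prove that this bound cannot be derandomized. On $[q]^d$ with $q\ge 4d^2\ln q$, every deterministic algorithm needs more than $(q/(4d^2\ln q))^d-2$ evaluations, which for large $q$ is close to exhaustive search. We also prove that randomized and quantum algorithms need $2^{\Omega(d^{1/3})}$ evaluations when $q\ge 2d^{2/3}$. Both lower bounds transfer to basis-regular LP-type problems. They do not apply to the smaller class of recursively local-global functions.

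**Contents:** 1 Introduction · 2 Faces of Hyperstructures · 3 Kalai-Style Algorithm for Faces · 4 Adversary for Deterministic Algorithms · 5 Hard Functions for Randomized Algorithms · 6 LP-Type Problems · 7 Conclusions

## 1 Introduction

Consider a function on a product of $d$ finite sets, and call two points neighbors if they differ in one coordinate. If all local maxima are global, local improvement finds a maximum. This property alone does not make the problem easy, since deterministic and randomized algorithms can both need exponentially many evaluations [10, 1]. Björklund and Sandberg [5] require the property on every sub-product, and call such functions *recursively local-global* (RLG). Strategy evaluations in parity games and simple stochastic games are examples. Extending work of Ludwig [11], they show that the linear programming algorithms of Kalai [9] and of Matoušek, Sharir, and Welzl [12] maximize RLG-functions in expected subexponential time. The analysis has since been sharpened [17, 8].

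All these algorithms are randomized. The step they share is to fix a random coordinate, or remove a random choice, and recurse. The version that fixes coordinates never leaves the *faces* of the product. This suggests a wider class, the *facially local-global* (FLG) functions, for which the property is required only on faces. Section 3 confirms that Kalai's method maximizes them with $2^{O(\sqrt{d\log n}+\log n)}$ expected evaluations, where $n$ is the total size of the $d$ sets.

We ask whether the randomness is needed, and whether subexponential can be improved to polynomial. For FLG-functions we answer both questions, for algorithms that may evaluate the function anywhere and compute without limit.

- **Deterministic algorithms** need more than $(q/(4d^2\ln q))^d-2$ evaluations on $[q]^d$, provided $q\ge4d^2\ln q$ (Theorem 4.1). For $q=d^3$ this is $2^{\Omega(d\log d)}$, against the randomized $2^{O(\sqrt{d\log d})}$. For fixed $d$ it is $n^{d-o(1)}$, against a polynomial whose degree is independent of $d$.
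- **Much of the RLG condition can be added.** If $q\ge 8d^2\ln q$, the bound $2^d-2$ still holds for functions that are local-global on every sub-product whose factors are singletons or have at least $8d^2\ln q$ elements.
- **Randomized and quantum algorithms** need $2^{\Omega(d^{1/3})}$ evaluations when $q\ge 2d^{2/3}$ (Corollary 5.5).

FLG-functions correspond to the *LP-type problems* of Sharir and Welzl [15] in which only about $d$ constraints lie outside a basis. Both lower bounds therefore hold in that framework too.

The closest earlier separation is due to Gärtner [7]. His abstract optimization problems on $m$ elements take $2^m-1$ oracle calls deterministically and $e^{O(\sqrt m)}$ with randomization. His oracle, however, reveals a single improvement of its own choosing.

Much less is known when all improving moves are visible. For acyclic unique sink orientations of the $d$-cube, Schurr and Szabó [14] proved a deterministic bound of $\Omega(d^2/\log d)$ vertex queries. Baligács, Disser, and Mosis [3] recently proved $d^{\Omega(\log d)}$, even for randomized algorithms. The latter yields the best earlier lower bound we know for LP-type problems. On two-dimensional grids with unique sinks, almost linearly many edge queries suffice deterministically [16].

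Our hard functions have ties and are not claimed to be RLG. We thus do not improve [3] on hypercubes, and we prove no lower bound for games.

Section 2 defines the function classes and Section 3 gives the algorithm. Sections 4 and 5 prove the two lower bounds. Section 6 contains the reductions to and from LP-type problems.

## 2 Faces of Hyperstructures

We follow the terminology of [5]. A *hyperstructure* is a product $\mathcal P=\prod_{i=1}^d\mathcal P_i$ of finite sets, each with at least two elements, and $n=\sum_i|\mathcal P_i|$. Its elements are *vertices*. Two vertices are *neighbors* if they differ in exactly one coordinate. A *substructure* is a product $\prod_i\mathcal P_i'$ with $\emptyset\ne\mathcal P_i'\subseteq\mathcal P_i$. We write $[q]=\{1,\dots,q\}$.

**Definition 2.1 (Face)** *A* face *is a substructure in which every coordinate $i$ is either* fixed*, meaning $|\mathcal P_i'|=1$, or* free*, meaning $\mathcal P'_i=\mathcal P_i$. Its* dimension *is the number of free coordinates. A* line *is a face of dimension one. A* facet *of a face is obtained by fixing one of its free coordinates.* □

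Thus $\mathcal P$ has $n$ facets. A function $f:\mathcal P\to\mathbb R$ is *local-global* on a substructure $\mathcal P'$ if every vertex of $\mathcal P'$ without a strictly better neighbor in $\mathcal P'$ maximizes $f$ on $\mathcal P'$. We write $w_f(\mathcal P')$ for that maximum value.

**Definition 2.2 (Facially Local-Global)** *A function is* FLG *if it is local-global on every face, and* RLG *if it is local-global on every substructure. For $2\le\sigma\le q$, a function on $[q]^d$ is* $\sigma$-local-global *if it is local-global on every substructure whose factors all have either one element or at least $\sigma$ elements.* □

The $\sigma$-local-global functions form a chain of classes, from RLG at $\sigma=2$ to FLG at $\sigma=q$. On hypercubes the two ends coincide.

In [5] the values may be partially ordered, with neighbors comparable. Passing to a linear extension changes neither the comparisons between neighbors nor the maxima, so we use real values.

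An algorithm knows $\mathcal P$, may ask for $f(u)$ at any vertex $u$, and must output a maximum. Only evaluations are counted. Letting each evaluation also reveal the values of all neighbors would lower our bounds by a factor of at most $n+1$.

## 3 Kalai-Style Algorithm for Faces

This section adapts Kalai's algorithm [9] so that it uses faces only. The method is his. We include a proof because the versions in [5] rely on general substructures.

**Theorem 3.1** *There is a randomized algorithm that maximizes every FLG-function using $2^{O(\sqrt{d\log n}+\log n)}$ evaluations in expectation.*

A call on a face $F$ has *touched* a facet of $F$ if the facet contains a vertex visited by that call or by one nested in it.

```
Algorithm 1: Kalai-Style Algorithm for FLG-functions
CLIMB(face F, vertex v in F, level l)
(1)   visit v
(2)   if dim(F) = 0 return v
(3)   run CLIMB(F, v, l-1), aborting it as soon as
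         it has touched 2^(l-1) facets of F
(4)   if it returned a vertex, return that vertex
(5)   M <- a set of 2^(l-1) facets that it touched
(6)   choose G in M uniformly at random, and a vertex x in G that it visited
(7)   v* <- CLIMB(G, x, l)
(8)   if v* has a better neighbor u in F
(9)      return CLIMB(F, u, l)
(10)  else return v*
```

We start with $F=\mathcal P$, any vertex, and the least level $\ell$ with $2^\ell>n$. Calls at level $0$ arise only on line (3) and are aborted on their first line.

By induction, all vertices visited during a call have value at least $f(v)$. Each recursive call lowers the level, lowers the dimension, or strictly raises the value, so the algorithm terminates. A returned vertex has no better neighbor in $F$ and is therefore a maximum on $F$. Each call makes at most $n+1$ evaluations of its own, so it suffices to count calls.

**Analysis.** Consider a call at level $\ell$ on a face $F$ of dimension $j$. Count the calls, itself included, that begin while it has touched fewer than $y$ facets of $F$. Let $T(\ell,j,y)$ be the worst-case expectation of this number. Then $T(0,j,1)=1$, and $T(\ell,0,y)=1$ for $y\geq 1$.

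Let $\ell,j\ge1$, and put $r=2^{\ell-1}$ and $S=1+T(\ell-1,j,r)$. If $y\le r$, no call after line (3) is counted, so $T(\ell,j,y)\le S$.

Now let $y>r$. Sort $M$ by increasing $w_f$, and suppose that $G$ is the $i$-th facet. The call on line (9) visits only values above $w_f(G)$. It thus avoids $i$ facets that have already been touched. Hence

$$T(\ell,j,y)\le S+T(\ell,j-1,y)+\frac1r\sum_{i=1}^rT(\ell,j,y-i).\tag{1}$$

Fix $\alpha\ge4$, and put $c=(1-2/\alpha)^{-1}$ and $\Lambda=4\alpha e^\alpha$. We show, by induction on $\ell$, then $j$, then $y$, that for $\ell\geq1$ and $r<y\le2r$,

$$T(\ell,j,y)\le U:=c^j\Lambda^\ell e^{-\alpha(2r-y)/r}.$$

In particular $T(\ell,j,2^\ell)\le c^j\Lambda^\ell$, which also holds for $\ell=0$.

The case $j=0$ is clear. For $j\ge1$, the induction hypothesis gives

$$2S\le4c^j\Lambda^{\ell-1}\le U/\alpha,\qquad T(\ell,j-1,y)\le U/c,\qquad T(\ell,j,y-i)\le S+Ue^{-\alpha i/r}.$$

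Since $\frac1r\sum_{i\ge1}e^{-\alpha i/r}\le1/\alpha$, the right side of (1) is at most $U(1/c+2/\alpha)=U$.

In the initial call $2^\ell>n$, so every call is counted. The expected number of calls is therefore at most $c^d\Lambda^\ell\le e^{4d/\alpha+3\alpha\ell}$. Taking $\alpha=4+\sqrt{d/\ell}$ proves Theorem 3.1. □

## 4 Adversary for Deterministic Algorithms

We now show that no deterministic algorithm comes close to Theorem 3.1.

**Theorem 4.1** *Let $2\le\sigma\le q$, and suppose that*

$$K=\frac{\sigma}{4d^2\ln q}\ge1.$$

*Every deterministic algorithm that maximizes all $\sigma$-local-global functions on $[q]^d$ makes more than $K^d-2$ evaluations on some such function.*

The deterministic bounds in the introduction are the cases $\sigma=q$ and $\sigma=\lceil8d^2\ln q\rceil$.

**Peeling Faces.** As in [10, 14], the adversary keeps all queried vertices at the bottom of the order. It does so by *peeling* faces $\Phi_1,\Phi_2,\dots$ one after another. A vertex is *live* until a face containing it has been peeled. At the end $\mathcal P$ itself is peeled, and

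$$f(u)=\min\{t: u\in\Phi_t\}.$$

A line is *open* if it contains a live vertex. Its *load* is the number of its vertices that are not live.

**Lemma 4.2** *Suppose that whenever a face other than $\mathcal P$ is about to be peeled, every open line has load at most $\sigma-2$. Then $f$ is $\sigma$-local-global.*

*Proof.* Let $\mathcal P'$ be a substructure whose factors have one or at least $\sigma$ elements. Let $u$ be a local maximum on $\mathcal P'$, and put $t=f(u)$.

Suppose that some coordinate $i$ is fixed in $\Phi_t$ but has $|\mathcal P_i'|\ge\sigma$. Just before $\Phi_t$ was peeled, the line through $u$ in direction $i$ was open. Apart from $u$ it has at least $\sigma-1$ vertices in $\mathcal P'$, so one of these was live. That vertex lies outside $\Phi_t$, and hence has value greater than $t$. This contradicts the choice of $u$.

So every coordinate fixed in $\Phi_t$ is also fixed in $\mathcal P'$. It follows that $\mathcal P'\subseteq\Phi_t$, and $f\le t$ on $\mathcal P'$. □

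**How to Keep the Loads Small.** The adversary must peel a line before it becomes too full. Doing so raises the loads of all lines crossing it, and this can start a cascade. The remedy is to peel, in place of the line, a face chosen so that the lines inside it outweigh the lines crossing it.

We measure this with an exponential potential, in the manner of Erdős and Selfridge [6]. The face is chosen by maximizing a normalized density, as in work on sunflowers [2].

Put $\lambda=1+1/(dK)$ and $B=q^d$. The *weight* of an open line is $\lambda^{\text{load}}$, and other lines have weight $0$. For a face $\Phi$, let $\psi(\Phi)$ be the total weight of the lines contained in $\Phi$. Write $\Psi=\psi(\mathcal P)$.

```
Algorithm 2: The Adversary
ANSWER(vertex u)
(1)   if u is live
(2)      peel the face {u}
(3)   while some line has weight greater than B
(4)      peel a face Φ that maximizes ψ(Φ) / K^dim(Φ)
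(5)   return the index of the first peeled face containing u
```

A face chosen on line (4) has $\psi(\Phi)>0$, so it contains a live vertex. The loop therefore terminates.

**Lemma 4.3** *Line (2) increases $\Psi$ by at most $B/K$. Line (4) does not increase $\Psi$.*

*Proof.* When line (2) is reached, every line has weight at most $B$. Only the $d$ lines through $u$ change, and each weight is multiplied by at most $\lambda$. The increase is thus at most $d(\lambda-1)B=B/K$.

Now let $\Phi$ be chosen on line (4). The lines contained in $\Phi$ cease to be open, which lowers $\Psi$ by $\psi(\Phi)$. Any other line that meets $\Phi$ has a direction $i$ that is fixed in $\Phi$. It meets $\Phi$ in exactly one vertex, so its weight is multiplied by at most $\lambda$. It also lies in the face $\Phi^i$ obtained from $\Phi$ by freeing coordinate $i$.

The choice of $\Phi$ gives $\psi(\Phi^i)\le K\psi(\Phi)$. These lines together therefore gain at most

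$$(\lambda-1)\sum_{i\text{ fixed in }\Phi}\psi(\Phi^i)\le(\lambda-1)\,dK\,\psi(\Phi)=\psi(\Phi).\qquad\square$$

**Proof of Theorem 4.1.** We may assume $K^d\ge2$. Initially $\Psi=dq^{d-1}\le B/K$, because $dK\le q$. By Lemma 4.3, throughout the first $\lfloor K^d\rfloor-1$ calls to ANSWER we have

$$\Psi\le K^d\cdot B/K=BK^{d-1}<q^{2d}.\tag{2}$$

We draw three conclusions for this period.

*Every open line has load at most $\sigma-2$.* The hypotheses $q\ge\sigma\ge4\ln q$ and $\sigma\ge2$ imply $\sigma\ge5$. Since $\ln(1+x)\ge x\ln2$ for $0\le x\le1$,

$$(\sigma-1)\ln\lambda\ge\frac{(\sigma-1)\ln2}{dK}=\Bigl(1-\frac1\sigma\Bigr)(4\ln2)\,d\ln q\ge2d\ln q.$$

An open line of load at least $\sigma-1$ would thus have weight at least $q^{2d}$, contrary to (2).

*Line (4) never chooses $\mathcal P$.* A line of weight greater than $B$ has score $\psi/K^{\dim}$ greater than $B/K$. By (2), the score of $\mathcal P$ is $\Psi/K^d\le B/K$.

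*Some vertex stays live.* Each peeled face contains a live vertex and has a fixed coordinate. The line through that vertex in that direction has at least $q-\sigma+2\ge2$ live vertices. Only one of them lies in the face.

Now run a deterministic algorithm against the adversary, until it either stops or has received $\lfloor K^d\rfloor-2$ answers. If it has an output at that point, pass the output to ANSWER as well. Then peel $\mathcal P$.

By Lemma 4.2, the resulting function is $\sigma$-local-global. It agrees with all the answers given. The vertices that stayed live are strictly better than every vertex passed to ANSWER. On this function the algorithm therefore either outputs a vertex that is not a maximum, or makes more than $K^d-2$ evaluations. □

## 5 Hard Functions for Randomized Algorithms

The adversary above reacts to the queries, so it says nothing about randomized algorithms. For these we construct a random FLG-function containing $2^k-1$ secrets, which have to be discovered one at a time.

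**Theorem 5.1** *Let $k\ge2$, $s\ge1$ and $d\ge2k^2s$ be integers, and put $\varepsilon=dk^2e^{-s}$. There is a distribution on FLG-functions on $[4k^2]^d$ such that the following hold for every $R\le2^k-2$.*

1. *A randomized algorithm with $R$ rounds of at most $m$ evaluations each finds a maximum with probability at most $(Rm+1)\varepsilon$.*
2. *A quantum algorithm with $R$ evaluations finds a maximum with probability at most $(2R+1)^2\varepsilon$.*

The closest construction is that of [3]. It also hides targets behind recursively built instances, and each target tolerates a number of wrong coordinates. There the tolerance shrinks by a constant factor per level, which permits logarithmically many levels. Here it shrinks additively.

**The Construction.** Identify each factor with $[4k]\times\mathbb Z_k$. A vertex is then a pair $u=(a,b)$ with $a\in[4k]^d$ and $b\in\mathbb Z_k^d$. A *pattern* $\tau\in\mathbb Z_k^d$ *avoids $b$ on* $I\subseteq[d]$ if $\tau_i\ne b_i$ for all $i\in I$. Put

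$$\rho=1-1/k,\qquad\gamma=2ks,\qquad\theta_h=(k-h)\gamma\quad(0\le h\le k).$$

Note that $\theta_0\le d$.

**Lemma 5.2** *For each $h$ there is a set $\mathcal C_h$ of at most $dk\rho^{-\theta_h}$ patterns such that, for every $b$ and every $I$ with $|I|\le\theta_h$, some member of $\mathcal C_h$ avoids $b$ on $I$.*

*Proof.* Draw $\lceil\rho^{-\theta_h}d\ln(k+1)\rceil\le dk\rho^{-\theta_h}$ independent uniform patterns. Each avoids a given $b$ on a given $I$ with probability at least $\rho^{\theta_h}$. So all of them fail with probability less than $(k+1)^{-d}$. There are at most $(k+1)^d$ pairs $(I,b|_I)$. □

Take a complete binary tree with $N=2^k-1$ inner nodes, numbered $1,\dots,N$ in in-order. Number its leaves $0,\dots,N$ from left to right. Let $h(\nu)\in[k]$ be the height of node $\nu$.

The *chain* of $\nu$ consists of $\nu$ and those of its ancestors that have $\nu$ in their left subtree. Numbers and heights increase together along a chain. For $t<N$, the path from the root to leaf $t$ turns left exactly at the nodes of the chain of $t+1$.

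Every node $\nu$ receives an independent uniform *secret* $(W_\nu,Z_\nu)\in[4k]^d\times\mathbb Z_k^d$. Put $\mathcal T_\nu=\mathcal C_{h(\nu)}+Z_\nu$. This shifted set still has the property in Lemma 5.2. For $\mu$ in the chain of $\nu$, define

$$I(u;\nu,\mu)=\{i: a_i\ne W_\xi(i)\text{ for every }\xi\le\mu\text{ in the chain of }\nu\}.$$

We say that $u$ *passes $\nu$ via $\mu$* if some pattern in $\mathcal T_\mu$ avoids $b$ on $I(u;\nu,\mu)$. It *passes* $\nu$ if it does so via some $\mu$, and otherwise it *fails* $\nu$. If $\nu'$ is in the chain of $\nu$ and $\mu$ is in the chain of $\nu'$, then $I(u;\nu,\mu)\subseteq I(u;\nu',\mu)$. Hence

$$\text{a vertex that fails }\nu\text{ fails every node in the chain of }\nu.\tag{3}$$

Descend from the root, turning right exactly at the nodes that $u$ passes. Let $p(u)$ be the leaf reached, and define

$$f(u)=(d+1)\,p(u)+\bigl|\{i:a_i=W_{p(u)+1}(i)\}\bigr|,$$

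where the second term is $0$ if $p(u)=N$.

We will use two simple facts. A vertex that passes all right turns on the path to leaf $t$ has $p\ge t$. A vertex that fails all left turns on that path has $p\le t$.

**Lemma 5.3** *For every choice of the secrets, $f$ is FLG and all its maxima have $p=N$.*

*Proof.* Let $u=(a,b)$ be a local maximum on a face $F$. If $p(u)=N$, then $u$ is a global maximum. So let $t=p(u)<N$ and $\nu=t+1$. The path to leaf $t$ has at most $k-1$ right turns. For each of them, fix a pattern by which $u$ passes it.

Suppose that $a_i\ne W_\nu(i)$ for a free coordinate $i$ of $F$. Choose $\beta\in\mathbb Z_k$ different from the $i$-th entries of the chosen patterns, and change coordinate $i$ of $u$ to $(W_\nu(i),\beta)$. The new vertex passes all the right turns, by the same patterns. So it either has $p>t$, or has $p=t$ and one more agreement with $W_\nu$. In both cases it is a better neighbor in $F$, which is impossible. Hence $a_i=W_\nu(i)$ for all free $i$.

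Let $v\in F$ and let $\mu$ be in the chain of $\nu$. The set $I(u;\nu,\mu)$ contains only fixed coordinates, and there $u$ and $v$ agree. It is therefore contained in $I(v;\nu,\mu)$, and if $v$ passed $\nu$ via $\mu$, so would $u$. Thus $v$ fails $\nu$, and (3) gives $p(v)\le t$. If $p(v)=t$, then $v$ has no more agreements with $W_\nu$ than $u$ has. So $f(v)\le f(u)$.

Finally, if $F=\mathcal P$, then $a=W_\nu$. This makes $I(u;\nu,\nu)$ empty, so $u$ passes $\nu$, contrary to $p(u)=t$. □

**Analysis.** We use the standard method of comparing $f$ with truncated functions [13, 4]. For $0\le t<N$, define $p_t$ and $f_t$ like $p$ and $f$, but allow passing only via nodes $\mu\le t$. Then:

- $p_t\le t$, so $f_t$ is everywhere smaller than $\max f$;
- $p_t$ depends only on the secrets of nodes $1,\dots,t$;
- $f_t$ depends only on the secrets of nodes $1,\dots,t+1$.

**Lemma 5.4** *Fix $t<N$, a vertex $u$, and the secrets of nodes $1,\dots,t$. Over the remaining secrets, $\Pr[f(u)\ne f_t(u)]\le\varepsilon$.*

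*Proof.* Put $\nu=p_t(u)+1$. The vertex $u$ passes all right turns on the path to leaf $\nu-1$, and it does not pass $\nu$ via any $\mu\le t$. By (3), we have $f(u)=f_t(u)$ unless $u$ passes $\nu$ via some $\mu>t$.

If the chain of $\nu$ has a node that is at most $t$, let $\xi$ be the largest one, and put $g=h(\xi)$ and $I=I(u;\nu,\xi)$. Since $u$ does not pass $\nu$ via $\xi$, Lemma 5.2 gives $|I|>\theta_g$. If there is no such node, put $g=0$ and $I=[d]$. In both cases, fix $J\subseteq I$ with $|J|=\theta_g$.

Let $\mu>t$ be a node of the chain, of height $g+\Delta$ with $\Delta\ge1$. At most $\Delta$ nodes of the chain lie in the interval $(t,\mu]$. So each $i\in J$ belongs to $I(u;\nu,\mu)$ with probability at least $1-\Delta/(4k)$.

For a fixed member of $\mathcal C_{g+\Delta}$, the shifted pattern $\tau$ is uniform and independent of all the $W$'s. Thus, independently for each $i\in J$, we have both $i\in I(u;\nu,\mu)$ and $\tau_i=b_i$ with probability at least $1/k-\Delta/(4k^2)$. The probability that $\tau$ avoids $b$ on $I(u;\nu,\mu)$ is therefore at most

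$$\Bigl(\rho+\frac{\Delta}{4k^2}\Bigr)^{\theta_g}=\rho^{\theta_g}\Bigl(1+\frac{\Delta}{4k(k-1)}\Bigr)^{\theta_g}\le\rho^{\theta_g}e^{\Delta s}.$$

The last step uses $\theta_g\le2k^2s$ and $k\le2(k-1)$. Summing over $\mathcal C_{g+\Delta}$, the probability that $u$ passes $\nu$ via $\mu$ is at most

$$dk\,\rho^{\Delta\gamma}e^{\Delta s}\le dk\,e^{-\Delta s}\le dk\,e^{-s}.$$

There are at most $k$ choices of $\mu$. □

**Proof of Theorem 5.1.** For part 1, fix the algorithm's coins. Consider the modified run in which round $j$ is answered by $f_{j-1}$, and regard the output as the only query of a round $R+1$. The queries of round $j$ then depend only on the secrets of nodes $1,\dots,j-1$.

By Lemma 5.4, except with probability $(Rm+1)\varepsilon$, every query $u$ of every round $j$ has $f(u)=f_{j-1}(u)$. In that case the true run coincides with the modified one. Its output $u$ satisfies $f(u)=f_R(u)<\max f$.

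For part 2, defer all measurements and use the same modified run. Let $\phi_j$ be its state just before evaluation $j$, and let $\phi_{R+1}$ be its final state. Let $\beta_j$ be the norm of the part of $\phi_j$ in which the query register holds a vertex with $f\ne f_{j-1}$. For $j=R+1$, use the output register instead. Lemma 5.4 gives $\mathbb E\beta_j^2\le\varepsilon$.

Changing the oracle in step $j$ from $f_{j-1}$ to $f$ moves the state by at most $2\beta_j$. By telescoping, the true final state is within $2\sum_{j\le R}\beta_j$ of $\phi_{R+1}$. Its component on the maxima thus has norm at most $\beta_{R+1}+2\sum_{j\le R}\beta_j$. By Minkowski's inequality, the mean square of this norm is at most $(2R+1)^2\varepsilon$. □

**Corollary 5.5** *For $q\ge2d^{2/3}$, every randomized or quantum algorithm that maximizes FLG-functions on $[q]^d$ with probability at least $2/3$ needs $2^{\Omega(d^{1/3})}$ evaluations.*

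*Proof.* Take $k=\lfloor(d/6)^{1/3}\rfloor$ and $s=3k$. For $m=1$, both probabilities in Theorem 5.1 are at most $4^{k+1}dk^2e^{-3k}$, which tends to $0$. We have $q\ge4k^2$, and composing $f$ with a surjection $[q]\to[4k^2]$ in each coordinate preserves the FLG property. □

By Markov's inequality, the same bound holds for the expected number of evaluations of a randomized algorithm that is always correct.

## 6 LP-Type Problems

RLG-functions reduce to LP-type problems whose constraints are the available choices [5]. For FLG-functions we use the complementary encoding, and there is also a reduction in the other direction.

**Definition 6.1 (LP-Type Problem [15, 12])** *An LP-type problem is a finite set $H$ of constraints with a map $w:2^H\to\mathbb R\cup\{-\infty\}$ such that, for all $A\subseteq G\subseteq H$ and $h\in H$:*

- *(monotonicity) $w(A)\le w(G)$;*
- *(locality) if $-\infty<w(A)=w(G)<w(G\cup\{h\})$, then $w(A)<w(A\cup\{h\})$.*

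*A* basis *is a set of finite value all of whose proper subsets have smaller value. The* combinatorial dimension *is the largest size of a basis. The task is to find a basis of value $w(H)$.* □

The standard primitives take a basis $A$ and a constraint $h$. A *violation test* decides whether $w(A\cup\{h\})>w(A)$. A *basis computation* returns a basis of that value contained in $A\cup\{h\}$. A problem in which all bases have the same size is *basis-regular*.

**From Functions to LP-Type Problems.** Let $f$ be FLG on $[q]^d$, and let $H$ be the set of its $n=dq$ facets. For $G\subseteq H$, let $F(G)$ be the intersection of the facets *not* in $G$. Put $w(G)=w_f(F(G))$, or $w(G)=-\infty$ if $F(G)$ is empty.

Monotonicity is clear. For locality, take $A,G,h$ as in the definition, and let $u$ maximize $f$ on $F(A)$. Then $u$ is also a maximum on $F(G)$, but not on $F(G\cup\{h\})$. The latter face arises from $F(G)$ by freeing the coordinate fixed by $h$. Since $f$ is FLG, $u$ has a better neighbor in that coordinate. This neighbor lies in $F(A\cup\{h\})$, as required.

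For a vertex $u$, let $A_u$ be the set of the $n-d$ facets not containing $u$. It has value $f(u)$, and its proper subsets have value $-\infty$. Every set $G$ of finite value contains $A_u$ for a maximum $u$ on $F(G)$. So the bases are exactly the sets $A_u$.

If $|G|\le n-d+1$, then $F(G)$ is empty, a vertex, or a line. Each primitive can therefore be simulated with at most $q$ evaluations of $f$, and so can the evaluation of $w$ on such a set. Conversely, lines (8) and (9) of Algorithm 1 need only one violation test and one basis computation. Sections 3–5 now give the following.

**Corollary 6.2** *For all $d$ and $q\geq 2$ there is a family of basis-regular LP-type problems, with $n=dq$ constraints and combinatorial dimension $n-d$, with these properties.*

1. *A randomized algorithm solves them with $2^{O(\sqrt{d\log n}+\log n)}$ primitive operations in expectation.*
2. *If $q=d^3$, deterministic algorithms need $2^{\Omega(d\log d)}$ operations.*
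3. *If $q=\lceil2d^{2/3}\rceil$, randomized algorithms need $2^{\Omega(d^{1/3})}=2^{\Omega(n^{1/5})}$ operations.*

*The lower bounds hold even if $w$ may be evaluated on any set of at most $n-d+1$ constraints.* □

**From LP-Type Problems to Functions.** Let $(H,w)$ have only finite values, and combinatorial dimension at most $|H|-m-1$, where $m\ge1$. For a tuple $u\in H^m$ with distinct entries, let $G_u$ be $H$ without these entries, and put $f(u)=w(G_u)$. Give all other tuples smaller values that increase with the number of distinct entries. We claim that $f$ is FLG.

Let $u$ be a local maximum on a face. No free entry of $u$ is repeated, since it could be replaced by an unused constraint. If the fixed entries contain a repetition, this already makes $u$ a maximum on the face. Otherwise all entries of $u$ are distinct.

In that case, choose a basis $A\subseteq G_u$ with $w(A)=w(G_u)$. Since $|A|<|G_u|$, there is some $g\in G_u\setminus A$. Suppose that a free entry $h$ had $w(G_u\cup\{h\})>w(G_u)$. By locality $w(A\cup\{h\})>w(A)$, so replacing $h$ by $g$ would improve $u$. Hence no free entry has this property.

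Repeated use of locality now gives $w(G_u)=w(H\setminus E)$, where $E$ is the set of fixed entries. By monotonicity, this value bounds $f$ on the face, which proves the claim. Taking $E=\emptyset$ shows that a maximum $u$ of $f$ satisfies $w(G_u)=w(H)$.

## 7 Conclusions

Being local-global on faces is enough for subexponential maximization, but only with randomization. On $[d^3]^d$ the deterministic complexity is $2^{\Theta(d\log d)}$, while the randomized complexity lies between $2^{\Omega(d^{1/3})}$ and $2^{O(\sqrt{d\log d})}$. The LP-type axioms alone thus give neither a quasi-polynomial algorithm nor a derandomization of Kalai's bound.

We have not obtained these lower bounds for RLG-functions. Both constructions need room within a coordinate. A factor with two elements may omit every live neighbor in Section 4, and it may omit the improving choice used in Lemma 5.3.

Theorem 4.1 does restrict how the algorithms of [5] could be derandomized. When $q\ge8d^2\ln q$, a deterministic algorithm with fewer than $2^d-2$ evaluations must rely on the local-global property of substructures that have a factor with at least two but fewer than $8d^2\ln q$ elements.

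It remains open whether ties can be avoided in our constructions, and whether the randomized exponent for FLG-functions is $1/3$, $1/2$, or in between.
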